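\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hc}{\widehat{c}}
\newcommand{\fD}{\mathfrak{D}}

\begin{document}
\title[Two-sided error estimates for Bregman regularization]{Two-sided error estimates and exact rates for Bregman-regularized optimal transport problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morikuni, Sakakibara and Takatsu gave an upper bound on the error of Bregman-regularized optimal transport on a finite set, valid for small regularization parameters.
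We estimate every entry of the regularized plan from both sides, for all parameters and with a constant independent of the cost, and we characterize the Bregman divergences for which this is possible.
We then find the exact asymptotic behavior of the error, including its leading constant, for a class that contains their examples with faster than exponential decay.
Finally, we sharpen their bound on its whole range of validity.
\end{abstract}
\maketitle

\section{Introduction}
\emph{Optimal transport} compares two probability measures through the least cost of moving one onto the other.
On finite sets this is a linear program, which is often solved after adding a strictly convex penalty.
We study the size of the error that the penalty causes.

Fix probability vectors $x\in\mathbb{R}^I$ and $y\in\mathbb{R}^J$.
We take all their entries to be positive, since a zero entry only adds a row or a column that carries no mass.
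Let $\Pi(x,y)$ be the polytope of \emph{transport plans}, the nonnegative $I\times J$ matrices $\Pi=(\pi_{ij})$ with row sums $x$ and column sums $y$.
One such plan is $x\otimes y=(x_iy_j)$.
Given $C=(c_{ij})\in\mathbb{R}^{I\times J}$, a plan is \emph{optimal} if it minimizes $\langle C,\Pi\rangle:=\sum_{i,j}c_{ij}\pi_{ij}$.

\begin{definition}
A \emph{generator} is a strictly convex function $U\in C([0,1])\cap C^1((0,1])$ with $U'(r)\to-\infty$ as $r\downarrow0$.
For probability vectors $z,w$, where $w$ has positive entries, its \emph{Bregman divergence} is
\[
D_U(z,w):=\sum_k\bigl[U(z_k)-U(w_k)-(z_k-w_k)U'(w_k)\bigr].
\]
We write $e_U$ for the inverse of $U'$, extended by $e_U:=1$ on $(U'(1),\infty)$.
If $U\in C^2((0,1))$, we put $\chi(r):=rU''(r)$.
\end{definition}

The generator $r\log r$ gives the Kullback--Leibler divergence $D_{\mathrm{KL}}$.
For a generator $U$ and $\eps>0$, let $\Pi^\eps=(\pi^\eps_{ij})$ be the unique minimizer of
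\[
\langle C,\Pi\rangle+\eps D_U(\Pi,x\otimes y)
\]
on $\Pi(x,y)$.
Let $\Pi^0$ be the unique minimizer of $D_U(\cdot,x\otimes y)$ among optimal plans.
The \emph{error} is
\[
E(\eps):=\langle C,\Pi^\eps\rangle-\langle C,\Pi^0\rangle .
\]
Morikuni, Sakakibara and Takatsu~\cite{MST} estimate it under two assumptions.
The first is in force throughout this paper.

\begin{assumption}\label{A:xy}
Some transport plan is not optimal. In particular, $I,J\geq2$.
\end{assumption}

\begin{assumption}\label{A:mono}
$U\in C^2((0,1))$, and $\chi$ is positive and non-decreasing on $(0,1)$.
\end{assumption}

Let $\Delta$ be the least value of $\langle C,V-\Pi^0\rangle$ over the non-optimal vertices $V$ of $\Pi(x,y)$, and let $\fD_U$ be the maximum of $D_U(\cdot,x\otimes y)$ on $\Pi(x,y)$.
Define $R_U\in(1/2,1)$ by $U'(R_U)-U'(1-R_U)=\fD_U$, and put $\nu_U:=\sup_{0<r\leq R_U}(U'(1-r)+\chi(r))$.
Then \cite[Theorem~1.7]{MST} states that
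\begin{equation}\label{eq:MST}
E(\eps)\leq\Delta\, e_U\Bigl(-\frac{\Delta}{\eps}+\fD_U+\nu_U\Bigr)
\quad\text{for}\quad
0<\eps\leq\min\Bigl\{\frac{\Delta R_U}{\fD_U},\frac{\Delta}{\fD_U+\nu_U-U'(1)}\Bigr\}.
\end{equation}
This bound is one-sided, and its range shrinks to nothing when a second vertex becomes nearly optimal.
Our first theorem removes both limitations under the following condition, which is weaker than Assumption~\ref{A:mono} (see Subsection~\ref{ss:doubling}).

\begin{assumption}\label{A:doubling}
$\omega_U(1/2)<\infty$, where $\omega_U(s):=\sup_{0<r\leq1}\bigl(U'(r)-U'(sr)\bigr)$ for $s\in(0,1]$.
\end{assumption}

For a set $A$ of rows and a set $B$ of columns, write $x(A):=\sum_{i\in A}x_i$ and $y(B):=\sum_{j\in B}y_j$.

\begin{definition}\label{D:balanced}
Let $\cS$ be the union of the supports of all optimal plans.
A \emph{reduced cost} is a nonnegative matrix of the form $(c_{ij}-f_i+g_j)$ that vanishes on $\cS$.
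The \emph{balanced cost} $\hC=(\hc_{ij})$ is the unique reduced cost such that
\begin{equation}\label{eq:balanced}
\min_{A\times B^c}\hc_{ij}=\min_{A^c\times B}\hc_{ij}
\quad\text{whenever }0<x(A)=y(B)<1 .
\end{equation}
\end{definition}

Existence and uniqueness are verified in Subsection~\ref{ss:balanced}.
Note that $\hC$ depends on neither $U$ nor $\eps$.

\begin{theorem}\label{T:entry}
Suppose Assumption~\ref{A:doubling}.
Let $N:=\min\{I,J\}$ and $p:=\min_{i,j}x_iy_j$, let $\delta$ be the least positive entry of any vertex of $\Pi(x,y)$, and set
\[
K:=(N-1)\bigl(U'(1)-U'(\delta)\bigr)+(2N-1)\,\omega_U(p),
\]
which does not depend on $C$.
Then, for every $\eps>0$ and all $i,j$,
\begin{equation}\label{eq:entry}
\Bigl|U'(\pi^\eps_{ij})-U'(x_iy_j)+\frac{\hc_{ij}}{\eps}\Bigr|\leq K .
\end{equation}
Consequently, for every $\eps>0$,
\begin{equation}\label{eq:twosided}
\sum_{i,j}\hc_{ij}\,e_U\Bigl(-\frac{\hc_{ij}}{\eps}+U'(x_iy_j)-K\Bigr)
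\leq E(\eps)\leq
\sum_{i,j}\hc_{ij}\,e_U\Bigl(-\frac{\hc_{ij}}{\eps}+U'(x_iy_j)+K\Bigr).
\end{equation}
\end{theorem}

Assumption~\ref{A:doubling} is also necessary for an estimate of the form \eqref{eq:entry}, and the coefficient $N-1$ cannot be lowered for any generator (Proposition~\ref{P:sharp}).

The aim of \cite{MST} is faster than exponential decay, which occurs when $\chi(r)\to0$ as $r\downarrow0$.
In that case, adding a constant to the argument of $e_U$ changes its value by an unbounded factor.
To find the order of $E(\eps)$, we must therefore identify both the coefficient of $1/\eps$ and the constant term in the argument.
The next definition does this.

\begin{definition}\label{D:cycle}
Take $l\geq2$ distinct rows $i_1,\dots,i_l$ and $l$ distinct columns $j_1,\dots,j_l$, and put $i_{l+1}:=i_1$.
The matrix $\gamma$ that equals $1$ at each $(i_m,j_m)$, $-1$ at each $(i_{m+1},j_m)$ and $0$ elsewhere is called a \emph{cycle}.
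Let $\cG$ be the set of cycles whose negative entries lie in $\cS$ and for which $Z_\gamma:=\{(i,j)\notin\cS\mid\gamma_{ij}=1\}$ is nonempty.
For $\gamma\in\cG$, set $k_\gamma:=|Z_\gamma|$ and
\[
\kappa_\gamma:=\frac{\langle C,\gamma\rangle}{k_\gamma},\qquad
\theta_\gamma:=\frac1{k_\gamma}\Bigl(\sum_{i,j}\gamma_{ij}U'(x_iy_j)-\sum_{(i,j)\in\cS}\gamma_{ij}U'(\pi^0_{ij})\Bigr).
\]
Define
\[
\kappa:=\min_{\gamma\in\cG}\kappa_\gamma,\qquad
\theta:=\max\{\theta_\gamma\mid\kappa_\gamma=\kappa\},\qquad
r_\eps:=e_U\Bigl(-\frac{\kappa}{\eps}+\theta\Bigr).
\]
Let $\eta_0$ be the least nonnegative number such that $\theta_\gamma-\theta\leq\eta_0(\kappa_\gamma-\kappa)$ for all $\gamma\in\cG$.
\end{definition}

For the leading constant we use a regularity condition at the origin.

\begin{assumption}\label{A:slow}
$U\in C^2((0,1))$ and $\chi>0$.
As $r\downarrow0$, we have $\chi(r)\to\lambda\in[0,\infty]$, and $\chi(zr)/\chi(r)\to1$ for every $z>0$.
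\end{assumption}

Under this assumption, set
\[
\sigma_\gamma:=
\begin{cases}
0&\text{if }\kappa_\gamma=\kappa,\ \theta_\gamma=\theta,\\
(\theta-\theta_\gamma)/\lambda\in[0,\infty]&\text{if }\kappa_\gamma=\kappa,\ \theta_\gamma<\theta,\\
\infty&\text{if }\kappa_\gamma>\kappa,
\end{cases}
\qquad \cG_*:=\{\gamma\in\cG\mid\sigma_\gamma<\infty\}.
\]
Let $\zeta^\gamma$ be the uniform distribution on $Z_\gamma$, and let $H$ be the Shannon entropy.
Define $\beta$ by
\begin{equation}\label{eq:beta}
\log\beta:=\max_q\Bigl[H\Bigl(\sum_{\gamma\in\cG_*}q_\gamma\zeta^\gamma\Bigr)-\sum_{\gamma\in\cG_*}q_\gamma\sigma_\gamma\Bigr],
\end{equation}
where $q$ runs over the probability vectors on $\cG_*$.
Then $1\leq\beta\leq n:=IJ-|\cS|$.
If only one cycle $\gamma$ attains $\kappa$, then $\beta\kappa=\langle C,\gamma\rangle$.

\begin{theorem}\label{T:exact}
Let $U$ be a generator.
\begin{enumerate}
\item If $1/\eps\geq\eta_0$, then $E(\eps)\leq IJ\max_{\gamma\in\cG}\langle C,\gamma\rangle\cdot r_\eps$.
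As $\eps\downarrow0$, we have $E(\eps)\geq\kappa\,e_U(-\kappa/\eps+\theta-o(1))$.
If $U\in C^2((0,1))$ and $\liminf_{r\downarrow0}U''(r)>0$, then also $\liminf_{\eps\downarrow0}E(\eps)/r_\eps>0$.
\item Under Assumption~\ref{A:mono},
\[
E(\eps)\leq n\kappa\, e_U\Bigl(-\frac{\kappa}{\eps}+\theta\Bigr)
\]
whenever $r_\eps<1$ and $\kappa(1/\eps-\eta_0)\geq\chi(r_\eps)$, and hence for all small $\eps$.
\item Under Assumption~\ref{A:slow},
\[
\lim_{\eps\downarrow0}\frac{E(\eps)}{e_U(-\kappa/\eps+\theta)}=\beta\kappa .
\]
\end{enumerate}
\end{theorem}

We always have $\kappa\geq\Delta$, and $\kappa/\Delta=N/2$ for the quadratic cost on a uniform grid.
The value $\beta=n$ occurs, so the factor $n\kappa$ in (2) is optimal.
Part (3) applies to the incomplete gamma, complementary error function and Fermi--Dirac generators of \cite{MST}.
See Section~\ref{S:examples} for these facts.

For moderate $\eps$, the upper bounds above can exceed \eqref{eq:MST}.
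Our last result improves \eqref{eq:MST} on its whole range.

\begin{theorem}\label{T:gap}
Suppose Assumption~\ref{A:mono}, and set $\fD^0_U:=D_U(\Pi^0,x\otimes y)$. Then
\[
E(\eps)\leq\Delta\,e_U\Bigl(-\frac{\Delta}{\eps}+\fD^0_U+U'(1)\Bigr)
\quad\text{for}\quad0<\eps\leq\frac{\Delta}{\fD^0_U}.
\]
\end{theorem}

Since $0<\fD_U^0\leq\fD_U$, $U'(1)\leq\nu_U$ and $R_U<1$, this bound implies \eqref{eq:MST} and holds on a strictly larger interval.

We now relate these results to earlier work, most of which concerns the Kullback--Leibler divergence.
Cominetti and San Mart\'in~\cite{CM} expand the dual solution of an entropic linear program around the centroid of the dual optimal face, which in our setting corresponds to $\hC$.
For fixed $C$, their expansion gives the asymptotic behavior of the entropic plan, so we claim no novelty for the exponent $\kappa$ in the entropic case.
Weed~\cite{Weed} proves the explicit bound that \eqref{eq:MST} generalizes.
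M\"uller, \c{C}ayc\i\ and Mont\'ufar~\cite[Corollary~3.3]{MCM} replace Weed's exponent $\Delta$ by the least slope of the cost, with respect to total variation, along an edge leaving the optimum.
This slope is at most $\kappa$ and can be smaller (Subsection~\ref{ss:model}).

For other penalties, the limiting behavior of primal and dual paths for fixed data is studied in \cite{ACH,CFIM}.
Takatsu~\cite{Tak} establishes the optimality conditions and the convergence of $\Pi^\eps$ in the present setting.
The quadratic penalty, which is not a generator in our sense, has zero error below a threshold computed by Gonz\'alez-Sanz and Nutz~\cite{GN}.
We know of no earlier matching lower bound or exact rate in the faster than exponential regime.
The explicit, cost-independent estimate \eqref{eq:entry} appears to be new even for $D_{\mathrm{KL}}$.

Several of our tools are classical.
Condition \eqref{eq:balanced} is a form of the max-balancing of Schneider and Schneider~\cite{SS}, which Hook et al.~\cite{HPTH} apply to assignment problems.
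Our lexicographic construction of $\hC$ is that of the centroid in \cite{CM}.
Bounding gaps between potentials by means of cuts is familiar from matrix scaling; see \cite{KK} for bounds on scaling factors.
Sign-compatible cycle decompositions are standard in separable convex network optimization~\cite{Roc}.
The proof of Theorem~\ref{T:gap} begins with the vertex decomposition of \cite{Weed,MST}.

Section~\ref{S:prelim} checks the definitions and assumptions.
Sections~\ref{S:entry}--\ref{S:gap} prove the three theorems.
Section~\ref{S:examples} treats examples, and Section~\ref{S:conclusion} lists remaining questions.
The lemmas and Proposition~\ref{P:sharp} are proved in the appendices.

\section{Preliminaries}\label{S:prelim}
For a set $X$ of pairs $(i,j)$, write $\Pi(X):=\sum_X\pi_{ij}$.
Every transport plan satisfies
\begin{equation}\label{eq:cut}
\Pi(A\times B^c)-\Pi(A^c\times B)=x(A)-y(B).
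\end{equation}
We also use repeatedly that a matrix $(f_i-g_j)$ is orthogonal to every matrix with zero row and column sums, and in particular to cycles and to differences of plans.

\subsection{On Assumption~\ref{A:doubling}}\label{ss:doubling}
The function $\omega_U$ is non-increasing and satisfies $\omega_U(st)\leq\omega_U(s)+\omega_U(t)$.
Thus Assumption~\ref{A:doubling} makes it finite on $(0,1]$.
Under Assumption~\ref{A:mono}, the derivative of $r\mapsto U'(r)-U'(sr)$ is $(\chi(r)-\chi(sr))/r\geq0$.
In that case $\omega_U(s)=U'(1)-U'(s)$, and Assumption~\ref{A:doubling} holds.

\subsection{On Definition~\ref{D:balanced}}\label{ss:balanced}
The balanced cost is well-defined, and it measures the excess cost of any plan.

\begin{lemma}\label{L:balanced}
Exactly one reduced cost $\hC$ satisfies \eqref{eq:balanced}.
Its zero set is $\cS$, and $\langle\hC,\Pi\rangle=\langle C,\Pi-\Pi^0\rangle$ for all $\Pi\in\Pi(x,y)$.
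\end{lemma}

In particular, $E(\eps)=\langle\hC,\Pi^\eps\rangle$, and a plan is optimal exactly when it is supported in $\cS$.
By Assumption~\ref{A:xy}, no plan with all entries positive is optimal.

\subsection{Optimality conditions}
The first part of the next lemma is essentially \cite[Lemma~3.7]{Tak}.

\begin{lemma}\label{L:kkt}
A plan $\Pi$ equals $\Pi^\eps$ if and only if its entries are positive and there exist $f\in\mathbb{R}^I$, $g\in\mathbb{R}^J$ with
\begin{equation}\label{eq:kkt}
U'(\pi_{ij})-U'(x_iy_j)+\frac{\hc_{ij}}{\eps}=f_i-g_j\quad\text{for all }i,j.
\end{equation}
The support of $\Pi^0$ is $\cS$, and $\sum_{\cS}\gamma_{ij}\bigl(U'(\pi^0_{ij})-U'(x_iy_j)\bigr)=0$ for every cycle $\gamma$ supported in $\cS$.
\end{lemma}

\subsection{On Definition~\ref{D:cycle}}
Lemma~\ref{L:kkt} shows that each $\theta_\gamma$ is finite.
The set $\cG$ is finite, so the following lemma makes $\kappa$, $\theta$ and $\eta_0$ well-defined.

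\begin{lemma}\label{L:kappa}
The set $\cG$ is nonempty, and $\kappa=\min_{(i,j)\notin\cS}\hc_{ij}\geq\Delta$.
\end{lemma}

\section{Proof of Theorem~\ref{T:entry}}\label{S:entry}
The statement is invariant under transposition, so we may assume $N=I$.
Take $f,g$ as in \eqref{eq:kkt}. We must show $|f_i-g_j|\leq K$.
Put $v:=U'(1)-U'(\delta)$ and $w:=\omega_U(p)$.
Then
\begin{equation}\label{eq:ref}
U'(1)-w\leq U'(x_iy_j)\leq U'(1).
\end{equation}
Since $p\leq1/(IJ)$, the definition of $w$ also gives, for any set $X$ of pairs and any $r>0$,
\begin{equation}\label{eq:pigeon}
\Pi^\eps(X)\geq r\quad\Longrightarrow\quad\max_XU'(\pi^\eps_{ij})\geq U'(pr)\geq U'(r)-w .
\end{equation}

Fix a column $j$.
Some row $i$ has $(i,j)\in\cS$, and for this row $f_i-g_j\leq w$ by \eqref{eq:kkt} and \eqref{eq:ref}.
Some row $i'$ has $\pi^\eps_{i'j}\geq x_{i'}y_j$, and for this row $f_{i'}-g_j\geq0$.
Hence $\min f-w\leq g_j\leq\max f$, and
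\[
|f_i-g_j|\leq\max f-\min f+w\quad\text{for all }i,j .
\]
As $K=(N-1)(v+2w)+w$, it suffices to prove that consecutive values of $f$ differ by at most $v+2w$.

Suppose that $f_-<f_+$ are consecutive values with $f_+-f_->v+2w$.
Choose $t$ with $f_-+v+w<t<f_+-w$, and set
\[
A:=\{i\mid f_i>t\},\qquad B:=\{j\mid g_j>t\}.
\]
Then $0<x(A)<1$.
We have $f_i-g_j>w$ on $A\times B^c$, and $f_i-g_j<-v-w$ on $A^c\times B$.
By \eqref{eq:kkt} and \eqref{eq:ref},
\begin{alignat}{2}
U'(\pi^\eps_{ij})&>U'(1)-\hc_{ij}/\eps&&\quad\text{on }A\times B^c,\label{eq:out}\\
U'(\pi^\eps_{ij})&<U'(\delta)-w-\hc_{ij}/\eps&&\quad\text{on }A^c\times B.\label{eq:in}
\end{alignat}
Inequality \eqref{eq:out} forces $\hc_{ij}>0$ on $A\times B^c$.
An optimal vertex $V$ therefore vanishes there, and \eqref{eq:cut} yields
\[
\Pi^\eps(A^c\times B)-\Pi^\eps(A\times B^c)=y(B)-x(A)=V(A^c\times B).
\]
This number is either at least $\delta$ or zero.

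If it is at least $\delta$, then \eqref{eq:pigeon} gives a pair in $A^c\times B$ with $U'(\pi^\eps_{ij})\geq U'(\delta)-w$.
This contradicts \eqref{eq:in}.

If it is zero, let $m$ be the common value of the two minima in \eqref{eq:balanced}.
Choose $(i_0,j_0)\in A\times B^c$ with $\hc_{i_0j_0}=m$.
Since $\Pi^\eps(A^c\times B)\geq\pi^\eps_{i_0j_0}$, \eqref{eq:pigeon} and \eqref{eq:out} give $(i,j)\in A^c\times B$ with
\[
U'(\pi^\eps_{ij})\geq U'(\pi^\eps_{i_0j_0})-w>U'(1)-w-\frac m\eps\geq U'(\delta)-w-\frac{\hc_{ij}}{\eps}.
\]
This again contradicts \eqref{eq:in}, so \eqref{eq:entry} holds.
Solving \eqref{eq:entry} for $\pi^\eps_{ij}$ and using $E(\eps)=\langle\hC,\Pi^\eps\rangle$, we obtain \eqref{eq:twosided}.
\hfill$\square$

\medskip
For a given $C$, the proof allows us to replace $\delta$ by the least positive entry of any one optimal plan.
The theorem is sharp in the following two senses.

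\begin{proposition}\label{P:sharp}
Let $K_*$ be the supremum of the left-hand side of \eqref{eq:entry} over $\eps,i,j$.
\begin{enumerate}
\item There are data $(C,x,y)$ with $I=2$ and $J=3$ such that $K_*=\infty$ for every generator that violates Assumption~\ref{A:doubling}.
\item Let $U$ satisfy Assumption~\ref{A:doubling}, and let $N\geq2$.
There is a family of data with $I=J=N$ along which $\delta\to0$, $p\to N^{-2}$, $K\to\infty$, and $K-K_*$ stays bounded.
\end{enumerate}
\end{proposition}

\section{Proof of Theorem~\ref{T:exact}}\label{S:exact}
For a cycle $\gamma$, put
\[
\rho_\gamma:=\sum_{(i,j)\in\cS}\gamma_{ij}\bigl(U'(\pi^\eps_{ij})-U'(\pi^0_{ij})\bigr).
\]
Pairing \eqref{eq:kkt} with $\gamma\in\cG$ and using $\langle\hC,\gamma\rangle=\langle C,\gamma\rangle$, we obtain
\begin{equation}\label{eq:cycle}
\frac1{k_\gamma}\sum_{(i,j)\in Z_\gamma}U'(\pi^\eps_{ij})=-\frac{\kappa_\gamma}{\eps}+\theta_\gamma-\frac{\rho_\gamma}{k_\gamma}.
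\end{equation}
The next lemma builds $\Pi^\eps-\Pi^0$ from cycles whose remainder $\rho_\gamma$ has a favorable sign.
This is why the upper bounds lose nothing in the argument of $e_U$.

\begin{lemma}\label{L:decomp}
For each $\eps>0$ we can write $\Pi^\eps-\Pi^0=\sum_{\gamma\in\cG}t_\gamma\gamma$ with $t_\gamma\geq0$, in such a way that at most $IJ$ coefficients are positive and $\rho_\gamma>0$ whenever $t_\gamma>0$.
\end{lemma}

Let $T:=\sum_{(i,j)\notin\cS}\pi^\eps_{ij}$.
For $(i,j)\notin\cS$, the entry $\pi^\eps_{ij}$ is the sum of those $t_\gamma$ for which $(i,j)\in Z_\gamma$.
Hence
\begin{equation}\label{eq:TE}
T=\sum_\gamma k_\gamma t_\gamma,\qquad
E(\eps)=\sum_\gamma k_\gamma t_\gamma\kappa_\gamma\geq\kappa T,\qquad
\max_{i,j}|\pi^\eps_{ij}-\pi^0_{ij}|\leq T .
\end{equation}

\begin{proof}[Proof of (1)]
Let $1/\eps\geq\eta_0$ and $t_\gamma>0$.
Since $t_\gamma\leq\pi^\eps_{ij}$ on $Z_\gamma$, \eqref{eq:cycle} gives
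$U'(t_\gamma)\leq\theta_\gamma-\kappa_\gamma/\eps\leq\theta-\kappa/\eps$.
Thus
\begin{equation}\label{eq:t}
t_\gamma\leq r_\eps\quad\text{for all }\gamma\in\cG,
\end{equation}
and the upper bound follows.
In particular, $T=O(r_\eps)$, $\Pi^\eps\to\Pi^0$ and $\rho_\gamma\to0$ as $\eps\downarrow0$.

Now fix $\gamma$ with $\kappa_\gamma=\kappa$ and $\theta_\gamma=\theta$.
Since $\pi^\eps_{ij}\leq T$ on $Z_\gamma$, \eqref{eq:cycle} gives
\begin{equation}\label{eq:lower}
U'(T)\geq-\kappa/\eps+\theta-|\rho_\gamma| .
\end{equation}
Together with $E(\eps)\geq\kappa T$, this proves the lower bound.

Suppose that $U\in C^2((0,1))$.
The entries of $\Pi^0$ on $\cS$ lie in $(0,1)$, so \eqref{eq:TE} provides a constant $M$ with
\begin{equation}\label{eq:rho}
|\rho_{\gamma'}|\leq MT\quad\text{for all }\gamma'\in\cG\text{ and all small }\eps .
\end{equation}
If $U''\geq m>0$ near $0$, then \eqref{eq:lower} shows that $m(r_\eps-T)\leq MT$ for small $\eps$.
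Hence $E(\eps)\geq\kappa m r_\eps/(m+M)$.
\end{proof}

\begin{proof}[Proof of (2)]
Write $r:=r_\eps$, $s:=T/n$ and $h:=1/\eps-\eta_0>0$.
Since $r<1$, we have $U'(r)=\theta-\kappa/\eps$.
The definition of $\eta_0$ then gives
\[
\theta_\gamma-\kappa_\gamma/\eps\leq U'(r)-h(\kappa_\gamma-\kappa)\quad\text{for }\gamma\in\cG .
\]
Multiply \eqref{eq:cycle} by $k_\gamma t_\gamma$ and sum over $\gamma$.
By Lemma~\ref{L:decomp} and \eqref{eq:TE},
\[
\sum_{(i,j)\notin\cS}\pi^\eps_{ij}U'(\pi^\eps_{ij})\leq TU'(r)-h\bigl(E(\eps)-\kappa T\bigr).
\]
The function $t\mapsto tU'(t)$ is convex, because its derivative $U'+\chi$ is increasing.
By Jensen's inequality, the left-hand side is at least $TU'(s)$.
Dividing by $n$, we find
\[
0\leq h\Bigl(\frac{E(\eps)}n-\kappa s\Bigr)\leq s\bigl(U'(r)-U'(s)\bigr).
\]
Thus $s\leq r$, and
\[
s\bigl(U'(r)-U'(s)\bigr)\leq\int_s^r\chi(t)\,dt\leq\chi(r)(r-s)\leq h\kappa(r-s).
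\]
The last two displays give $E(\eps)\leq n\kappa r$.
The hypotheses hold for small $\eps$, since $r_\eps\to0$ and $\chi$ is bounded near $0$.
\end{proof}

\begin{proof}[Proof of (3)]
We use two standard facts on slowly varying functions \cite[Theorem~1.2.1 and Proposition~1.3.6]{BGT}.
The convergence $\chi(zr)/\chi(r)\to1$ is locally uniform in $z\in(0,\infty)$, and $r/\chi(r)\to0$ as $r\downarrow0$.
By the first fact,
\[
\ell_r(z):=\frac{U'(rz)-U'(r)}{\chi(r)}=\int_1^z\frac{\chi(rt)}{\chi(r)}\,\frac{dt}{t}\longrightarrow\log z
\]
locally uniformly on $(0,\infty)$.
Each $\ell_r$ is increasing.
Hence $\ell_r(z_r)\to\log z$ whenever $0<z_r\to z\in[0,\infty)$, where $\log0=-\infty$.

For any fixed $z>1$ and small $r$, we have $(U'(1)-U'(r))/\chi(r)\geq\ell_r(z)$.
As $z$ is arbitrary, $\chi(r)/|U'(r)|\to0$.
Since $U'(r_\eps)=\theta-\kappa/\eps$ for small $\eps$, it follows that $\eps\chi(r_\eps)\to0$.
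Moreover, $\rho_\gamma=O(r_\eps)=o(\chi(r_\eps))$ by \eqref{eq:t} and \eqref{eq:rho}.
Subtracting $U'(r_\eps)$ from \eqref{eq:cycle} and dividing by $\chi(r_\eps)$, we obtain
\begin{equation}\label{eq:scaled}
\frac1{k_\gamma}\sum_{(i,j)\in Z_\gamma}\ell_{r_\eps}\Bigl(\frac{\pi^\eps_{ij}}{r_\eps}\Bigr)
=-\frac{(\kappa_\gamma-\kappa)/\eps+\theta-\theta_\gamma}{\chi(r_\eps)}+o(1)
\longrightarrow-\sigma_\gamma
\end{equation}
for every $\gamma\in\cG$.

Take any sequence $\eps\downarrow0$.
By \eqref{eq:t}, it has a subsequence along which $k_\gamma t_\gamma/r_\eps\to m_\gamma\in[0,\infty)$ for every $\gamma\in\cG$.
Put $z:=\sum_\gamma m_\gamma\zeta^\gamma$ and $m:=\sum_\gamma m_\gamma=\sum_{i,j}z_{ij}$.
Then $\pi^\eps_{ij}/r_\eps\to z_{ij}$ outside $\cS$, and \eqref{eq:scaled} becomes
\begin{equation}\label{eq:limit}
\sum_{(i,j)\in Z_\gamma}\zeta^\gamma_{ij}\log z_{ij}=-\sigma_\gamma\quad\text{for }\gamma\in\cG .
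\end{equation}
Thus $z$ is positive throughout $Z_\gamma$ if and only if $\gamma\in\cG_*$.
This shows that $m>0$, because $\cG_*$ is nonempty.
It also shows that $m_\gamma=0$ for $\gamma\notin\cG_*$.
By \eqref{eq:TE}, $E(\eps)/r_\eps\to\kappa m$ along the subsequence.

It remains to identify $m$.
Let $q$ be a probability vector on $\cG_*$, and put $\zeta:=\sum_\gamma q_\gamma\zeta^\gamma$.
By \eqref{eq:limit} and Jensen's inequality,
\[
H(\zeta)-\sum_\gamma q_\gamma\sigma_\gamma=\sum_{\zeta_{ij}>0}\zeta_{ij}\log\frac{z_{ij}}{\zeta_{ij}}\leq\log m .
\]
Equality holds for $q_\gamma=m_\gamma/m$, because then $\zeta=z/m$.
Hence $m=\beta$ by \eqref{eq:beta}.
The limit is therefore the same for all subsequences, which proves (3).
\end{proof}

\section{Proof of Theorem~\ref{T:gap}}\label{S:gap}
We need one inequality, which extends the bound $D_{\mathrm{KL}}(z,w)\leq\log(1/t)$ for $w\geq tz$.

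\begin{lemma}\label{L:dom}
Suppose Assumption~\ref{A:mono}.
Let $z,w$ be probability vectors and let $t\in(0,1]$.
If $w_k>0$ and $w_k\geq tz_k$ for all $k$, then $D_U(z,w)\leq U'(1)-U'(t)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:gap}]
Set $F(Q):=\langle\hC,Q\rangle+\eps D_U(Q,x\otimes y)$ for $Q\in\Pi(x,y)$.
By \eqref{eq:kkt}, the gradient of $F$ at $\Pi^\eps$ is orthogonal to $Q-\Pi^\eps$.
Hence $F(Q)=F(\Pi^\eps)+\eps D_U(Q,\Pi^\eps)$.
Since $F(\Pi^\eps)\leq F(\Pi^0)=\eps\fD^0_U$ and $D_U\geq0$, we get
\begin{equation}\label{eq:three}
E(\eps)\leq\eps\fD^0_U,\qquad\langle\hC,Q\rangle\leq\eps\bigl(\fD^0_U+D_U(Q,\Pi^\eps)\bigr).
\end{equation}

Write $\Pi^\eps$ as a convex combination of vertices.
Let $t\in(0,1]$ be the total weight of the non-optimal vertices, and let $Q$ be their weighted average.
Then $\Pi^\eps\geq tQ$ entrywise, $E(\eps)=t\langle\hC,Q\rangle$ and $\langle\hC,Q\rangle\geq\Delta$.
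Lemma~\ref{L:dom} and \eqref{eq:three} give
\begin{equation}\label{eq:gap}
\Delta\leq E(\eps)/t\leq\eps\bigl(\fD^0_U+U'(1)-U'(t)\bigr).
\end{equation}
As $\eps\leq\Delta/\fD^0_U$, there is $t_1\in(0,1]$ with $U'(t_1)=-\Delta/\eps+\fD^0_U+U'(1)$.
By \eqref{eq:gap}, $t\leq t_1$.

The function $\psi(s):=s(\fD^0_U+U'(1)-U'(s))$ is concave on $(0,1]$, because $sU'(s)$ is convex.
By \eqref{eq:gap} and \eqref{eq:three}, both $\psi(t)$ and $\psi(1)$ are at least $E(\eps)/\eps$.
Since $t_1\in[t,1]$, concavity yields $E(\eps)\leq\eps\psi(t_1)=\Delta t_1$, which is the assertion.
\end{proof}

\section{Examples and comparison}\label{S:examples}
We write $a\sim b$ when $a/b\to1$.

\subsection{Model case}\label{ss:model}
For $U(r)=r\log r$, Theorem~\ref{T:entry} reads
\[
\delta^{N-1}p^{2N-1}\leq\frac{\pi^\eps_{ij}}{x_iy_j\exp(-\hc_{ij}/\eps)}\leq\frac1{\delta^{N-1}p^{2N-1}}
\quad\text{for all }C\text{ and }\eps>0 .
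\]
Here $\nu_U=2$ and $U'(1)=1$, so Theorem~\ref{T:gap} gains at least a factor $e$ over \eqref{eq:MST}.

Suppose that the optimal plan is unique.
By \cite[Lemma~3.9]{MCM}, the exponent $\Delta'$ of that paper satisfies $\langle C,\Pi-\Pi^0\rangle\geq\frac12\Delta'\|\Pi-\Pi^0\|_1$ for all plans $\Pi$.
Take $\Pi=\Pi^0+s\gamma$, where $s>0$ is small and $\gamma\in\cG$ has $l$ positive entries.
This gives $\Delta'\leq\kappa_\gamma k_\gamma/l$, and so $\Delta'\leq\kappa$.
For the data of Proposition~\ref{P:sharp}(2) with $N=2$, we have $k_\gamma=1$ and $l=2$, so $\Delta'\leq\kappa/2$.

\subsection{Decay faster than exponential}
Under Assumption~\ref{A:mono}, the limit $\lambda=\lim_{r\downarrow0}\chi(r)\in[0,\infty)$ exists, and $U'(r)/\log r\to\lambda$ by l'H\^opital's rule.
By \eqref{eq:twosided} and Lemma~\ref{L:kappa},
\[
\lim_{\eps\downarrow0}\eps\log E(\eps)=-\frac{\kappa}{\lambda}\in[-\infty,0).
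\]
Thus the error decays faster than every exponential in $1/\eps$ if and only if $\lambda=0$.
For example, the scaled Fermi--Dirac generator, given by $U'(r)=\log(r/(a-r))$ with $a>1$, has $\lambda=1$.
Its error is exactly exponential: $E(\eps)\sim a\beta\kappa\exp(\theta-\kappa/\eps)$.

\subsection{Incomplete gamma and complementary error functions}
For $\alpha\in(0,1)$, the generator $U_\alpha$ of \cite{MST} satisfies
\[
U_\alpha'(r)=1-\frac{(-\log r)^\alpha}{\Gamma(\alpha+1)},\qquad
\chi(r)=\frac{(-\log r)^{\alpha-1}}{\Gamma(\alpha)}.
\]
Assumption~\ref{A:slow} holds with $\lambda=0$, and therefore
\[
E(\eps)\sim\beta\kappa\exp\Bigl(-\bigl[\Gamma(\alpha+1)(\kappa/\eps+1-\theta)\bigr]^{1/\alpha}\Bigr).
\]
If $b(\eps)$ denotes the right-hand side of \eqref{eq:MST}, it follows that
\begin{equation}\label{eq:power}
E(\eps)=b(\eps)^{(\kappa/\Delta)^{1/\alpha}+o(1)} .
\end{equation}

The scaled complementary error function generator of \cite{MST} has $e_U(\tau)=\frac a2\operatorname{erfc}(-\tau/2)$ for $\tau\leq U'(1)$, where $a>1$.
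From $\operatorname{erfc}(s)\sim e^{-s^2}/(s\sqrt\pi)$ as $s\to\infty$, we get $\chi(r)\sim2/|U'(r)|\sim(-\log r)^{-1/2}$.
Assumption~\ref{A:slow} again holds with $\lambda=0$, and
\[
E(\eps)\sim\frac{a\beta\kappa}{2}\operatorname{erfc}\Bigl(\frac{\kappa}{2\eps}-\frac\theta2\Bigr).
\]

\subsection{$q$-logarithmic function}
For $1<q<2$, the generator with $U'(r)=(r^{1-q}-1)/(1-q)$ violates Assumption~\ref{A:mono}, so \eqref{eq:MST} does not apply.
Theorem~\ref{T:exact}(1) shows that its error has exact order $\eps^{1/(q-1)}$.
An upper bound of this order is already recorded in \cite[Section~3]{MCM}.

\subsection{Assignment problems}
Let $I=J=N$, let $x,y$ be uniform, and suppose that $\cS$ is the diagonal.
The elements of $\cG$ correspond to cyclic permutations of at least two indices.
All of them have $\theta_\gamma=U'(1/N)$, so $\eta_0=0$.
Under Assumption~\ref{A:mono}, Theorem~\ref{T:exact}(2) gives
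\[
E(\eps)\leq N(N-1)\kappa\,e_U\Bigl(-\frac\kappa\eps+U'\Bigl(\frac1N\Bigr)\Bigr)
\quad\text{for}\quad0<\eps\leq\frac{\kappa}{\chi(1/N)} .
\]

Now suppose Assumption~\ref{A:slow}.
If $C$ is $0$ on the diagonal and $1$ elsewhere, then $\sigma_\gamma=0$ for all $\gamma\in\cG$.
Averaging over transpositions in \eqref{eq:beta} gives $\beta=N(N-1)=n$, so the bound above is asymptotically an equality.

If $c_{ij}=(i-j)^2/N^2$, then $\kappa=N^{-2}$ and $\Delta=2N^{-3}$.
The set $\cG_*$ consists of the $N-1$ adjacent transpositions.
Thus $\beta=2(N-1)$ and
\[
E(\eps)\sim\frac{2(N-1)}{N^2}\,e_U\Bigl(-\frac1{N^2\eps}+U'\Bigl(\frac1N\Bigr)\Bigr).
\]
For $U=U_\alpha$, the exponent in \eqref{eq:power} is $(N/2)^{1/\alpha}$.

\section{Concluding remarks}\label{S:conclusion}
Under Assumption~\ref{A:doubling}, the single matrix $\hC$ determines every $U'(\pi^\eps_{ij})$ up to a bounded term.
The numbers $\kappa$, $\theta$ and $\beta$ then give the exact asymptotic error under Assumption~\ref{A:slow}.

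Two questions about constants remain.
The term $(2N-1)\omega_U(p)$ in $K$ has not been optimized, and we do not know whether Theorem~\ref{T:gap} is the best bound in terms of $\Delta$ and $\fD_U^0$ alone.
It would also be useful to extend Theorem~\ref{T:entry} to three or more marginals, where the cut argument is not available.

\appendix
\section{Proof of Lemma~\ref{L:balanced}}
Every reduced cost $R$ satisfies $\langle R,\Pi\rangle=\langle R,\Pi-\Pi^0\rangle=\langle C,\Pi-\Pi^0\rangle$.
Taking $\Pi=x\otimes y$ shows that the set of reduced costs is bounded, and hence compact.
By the Goldman--Tucker theorem~\cite{GT}, a solvable linear program has a strictly complementary pair of primal and dual optimal solutions.
Here this means that some reduced cost has zero set exactly $\cS$.

List the entries of each reduced cost in non-decreasing order, and let $\hC$ have the lexicographically largest list.
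It exists by successive maximization of continuous functions on compact sets.
It has the fewest zeros, so its zero set is $\cS$.

Suppose that \eqref{eq:balanced} fails for $(A,B)$.
Passing to complements if necessary, we may assume $m:=\min_{A\times B^c}\hc_{ij}<\min_{A^c\times B}\hc_{ij}$.
Then $\cS$ misses $A^c\times B$.
By \eqref{eq:cut}, applied to each optimal plan, it also misses $A\times B^c$.
Add $s(\mathbf 1_A(i)-\mathbf 1_B(j))$ to $\hc_{ij}$, where $s>0$ is small.
The result is a reduced cost that exceeds $m$ on both sets and is unchanged elsewhere.
Its entries below $m$ are those of $\hC$, and it has fewer entries equal to $m$.
This contradicts maximality.

For uniqueness, let $R\neq\hC$ be another reduced cost satisfying \eqref{eq:balanced}, and write $R-\hC=(f_i-g_j)$.
Let $t$ be the least of all the numbers $f_i,g_j$, and set $A:=\{i\mid f_i>t\}$ and $B:=\{j\mid g_j>t\}$.
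Then $R>\hC$ on $A\times B^c$, and $R<\hC$ on $A^c\times B$.
So $\cS$ misses both sets, and $x(A)=y(B)$ by \eqref{eq:cut}.
The sets $A,B$ are neither both empty nor both full, so this common value lies in $(0,1)$.
We arrive at the contradiction
\[
\min_{A\times B^c}R>\min_{A\times B^c}\hC=\min_{A^c\times B}\hC>\min_{A^c\times B}R .
\]
\hfill$\square$

\section{Proof of Lemma~\ref{L:kkt}}
If $\Pi^\eps$ had a zero entry, the regularized objective would have derivative $-\infty$ in the direction $x\otimes y-\Pi^\eps$.
Hence $\Pi^\eps$ is positive.
By convexity, a positive plan is the minimizer exactly when the Lagrange condition holds.
This condition is \eqref{eq:kkt}, because $C-\hC$ has the form $(f_i-g_j)$.

By averaging, some optimal plan has support $\cS$.
Moving from $\Pi^0$ toward it shows in the same way that $\Pi^0$ is positive on $\cS$.
If a cycle $\gamma$ is supported in $\cS$, then $\Pi^0+s\gamma$ is an optimal plan for small $|s|$.
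The last assertion follows by differentiating $D_U(\Pi^0+s\gamma,x\otimes y)$ at $s=0$.
\hfill$\square$

\section{Proof of Lemma~\ref{L:kappa}}
Let $m:=\min_{(i,j)\notin\cS}\hc_{ij}>0$ be attained at $(i_0,j_0)$.
For $\gamma\in\cG$, the number $\kappa_\gamma$ is the mean of $\hc_{ij}$ over $Z_\gamma$, so $\kappa_\gamma\geq m$.

Form a directed graph on the rows and columns, with an arc $i\to j$ if $\hc_{ij}\leq m$ and an arc $j\to i$ if $(i,j)\in\cS$.
Let $A$ and $B$ be the rows and columns reachable from $j_0$, including $j_0$ itself.
Then $\hc_{ij}>m$ on $A\times B^c$, and $\cS$ misses both $A\times B^c$ and $A^c\times B$.
Hence $x(A)=y(B)>0$.
If $i_0\notin A$, then $(i_0,j_0)\in A^c\times B$, which contradicts \eqref{eq:balanced}.
So there is a simple path from $j_0$ to $i_0$.
It is not a single arc, because $(i_0,j_0)\notin\cS$.
Closing it with the arc $i_0\to j_0$ gives $\gamma\in\cG$ with $\hc_{ij}=m$ on $Z_\gamma$.
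Thus $\kappa=m$.

For small $s>0$, the plan $\Pi^0+s\gamma$ is non-optimal and supported in $\{\hc_{ij}\leq\kappa\}$.
Writing it as a convex combination of vertices, we find a non-optimal vertex $V$ supported in the same set.
Therefore $\Delta\leq\langle\hC,V\rangle\leq\kappa$.
\hfill$\square$

\section{Proof of Proposition~\ref{P:sharp}}
Let $u_{ij}$ denote the left-hand side of \eqref{eq:kkt} for $\Pi=\Pi^\eps$.

(1) Take $x=(\frac12,\frac12)$, $y=(\frac12,\frac14,\frac14)$, and
\[
C=\begin{pmatrix}0&1&1\\1&0&0\end{pmatrix},\qquad
\Pi_r=\begin{pmatrix}\frac12-2r&r&r\\2r&\frac14-r&\frac14-r\end{pmatrix}\quad\text{for }0<r<\tfrac18 .
\]
The matrix $C$ is a reduced cost.
In \eqref{eq:balanced}, $A$ is a single row and $B$ is $\{1\}$ or $\{2,3\}$, and the condition holds in all four cases.
So $\hC=C$.
By Lemma~\ref{L:kkt}, $\Pi_r=\Pi^\eps$ for the positive number $\eps$ defined by
\[
2/\eps=U'(\tfrac12-2r)-U'(2r)+U'(\tfrac14-r)-U'(r).
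\]
For this $\eps$, we have $u_{21}-u_{12}=U'(2r)-U'(r)-U'(\frac14)+U'(\frac18)$.
If $K_*<\infty$, then $U'(2r)-U'(r)$ is bounded on $(0,\frac18)$.
It is bounded on $[\frac18,\frac12]$ by continuity, so Assumption~\ref{A:doubling} holds.

(2) For small $s>0$, put $a:=(1-(N-1)s)/N>s$.
Let $V$ equal $a$ on the diagonal, $s$ on the superdiagonal and $0$ elsewhere, and let $x,y$ be its row and column sums.
Let $C$ be $0$ on the support of $V$ and $1$ elsewhere.
This support is a spanning tree of the bipartite graph of rows and columns.
Hence $V$ is the only optimal plan and $C$ is the only reduced cost.

The support of any vertex is a forest, so each of its positive entries has the form $x(A)-y(B)$.
These numbers lie in $(a+s)\mathbb{Z}+\{0,\pm s\}$, which gives $\delta=s$.
As $s\downarrow0$, we have $p\to N^{-2}$, and thus $K=-(N-1)U'(s)+O(1)$.

On the other hand, $u_{ij}=f_i-g_j$ implies $u_{N1}=\sum_iu_{ii}-\sum_{i<N}u_{i,i+1}$.
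Since $\Pi^\eps\to V$ as $\eps\downarrow0$,
\[
K_*\geq\lim_{\eps\downarrow0}u_{N1}
=\sum_i\bigl(U'(a)-U'(x_iy_i)\bigr)-\sum_{i<N}\bigl(U'(s)-U'(x_iy_{i+1})\bigr).
\]
The right-hand side is also $-(N-1)U'(s)+O(1)$, and $K_*\leq K$ by Theorem~\ref{T:entry}.
\hfill$\square$

\section{Proof of Lemma~\ref{L:decomp}}
Let $M=(m_{ij})\neq0$ have zero row and column sums.
Draw an arc $i\to j$ if $m_{ij}>0$, and an arc $j\to i$ if $m_{ij}<0$.
Every node with an incoming arc has an outgoing arc, and no two arcs are opposite.
Hence there is a cycle $\gamma$ with $\gamma_{ij}m_{ij}>0$ on its support.
Subtract $t\gamma$ from $M$, where $t$ is the least $|m_{ij}|$ on that support.
This reverses no sign and makes the support of $M$ smaller.

Starting from $M=\Pi^\eps-\Pi^0$, we reach $0$ after at most $IJ$ steps.
Each cycle used satisfies $\gamma_{ij}(\pi^\eps_{ij}-\pi^0_{ij})>0$ on its support.
Its negative entries therefore lie in $\cS$, and $\rho_\gamma>0$ because $U'$ is strictly increasing.
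If such a cycle were supported in $\cS$, then $\langle\hC,\gamma\rangle=0$, and the two conditions in Lemma~\ref{L:kkt} would give $\rho_\gamma=0$.
So every cycle used belongs to $\cG$.
\hfill$\square$

\section{Proof of Lemma~\ref{L:dom}}
If $t=1$, then $z=w$ and there is nothing to prove.
Let $t<1$.
Define $W\in C^1([0,1])\cap C^2((0,1))$ by $W=0$ on $[0,t]$ and
\[
W'(r)=U'(r)-U'(t)-\chi(t)\log(r/t)\quad\text{on }[t,1].
\]
Then $rW''(r)=\max\{\chi(r)-\chi(t),0\}$.
Hence $\chi(t)\,r\log r+W(r)-U(r)$ is convex.
With $D_W$ defined by the same formula as $D_U$, this gives
\[
D_U(z,w)\leq\chi(t)D_{\mathrm{KL}}(z,w)+D_W(z,w)\leq\chi(t)\log(1/t)+D_W(z,w).
\]
Put $W^\sharp(r):=rW'(r)-W(r)$.
Its derivative $rW''(r)$ is non-decreasing.
So both $W$ and $W^\sharp$ are convex, and both vanish at $0$.
Since $W'\geq0$,
\[
D_W(z,w)\leq\sum_k\bigl(W(z_k)+W^\sharp(w_k)\bigr)\leq\sum_k\bigl(z_kW(1)+w_kW^\sharp(1)\bigr)=W'(1).
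\]
Finally, $W'(1)=U'(1)-U'(t)-\chi(t)\log(1/t)$, which proves the lemma.
\hfill$\square$

\end{document}
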